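# A Short Proof of a Corrected P2FMS Convergence Theorem via Single-Step Comparison

Claude

*Autonomous unpublished manuscript*

***Abstract*—P2FMS is a personalized Federated Learning (FL) method that alternately trains private combiners and a shared extractor. Its convergence theorem asserts an exponential rate under interpolation and client-wise Polyak–Łojasiewicz (PL) inequalities. Nevertheless, the theorem is false as printed, because two clients can cancel each other forever. In this paper, we add a PL inequality for the average loss, show that one is necessary, and prove the corrected theorem by comparing a whole round with one mini-batch step. With all clients participating, the proof covers every published learning rate and improves the factor $1-\eta\mu/8$ to $1-\eta E\mu/4$, where $E$ is the number of local steps. It applies to separable losses, which are the literal reading of the published assumptions, and to coupled losses under two further conditions, neither of which can be dropped. Furthermore, without these two conditions, we prove a different exponential bound when the combiners take sufficiently many sufficiently small steps.**

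***Index Terms*—Federated learning (FL), personalization, PL inequality, interpolation, convergence analysis.**

## I. Introduction

Federated Learning (FL) lets base stations train traffic forecasters without pooling their records. Since traffic differs between stations, Xue *et al.* [1] proposed P2FMS, in which all clients share a feature extractor and each keeps a private combiner. Their main theoretical result [1, Theorem 1] bounds the expected loss by an exponentially decaying term plus a personalization error.

That statement cannot be proved as printed. It imposes a PL inequality on each client, whereas the server descends the average loss, which can still have non-optimal stationary points. Moreover, its notation hides the dependence of each stochastic gradient on the other block of parameters. When such dependence is allowed, the bound fails for two more reasons.

We therefore correct the statement and then give a short proof. The idea is to evaluate every batch of a round at the broadcast point. These gradients are independent, and their average is an ordinary mini-batch gradient. A deterministic estimate bounds the difference from the true update, so one descent inequality handles the entire round.

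Our contributions are the following. The first two assume full participation and a PL inequality for the average loss.

- We prove the published bound, with a better factor and on the whole published range of learning rates, for separable losses and more generally under Conditions A and B below (Theorem 1).
- For coupled losses without these conditions, we prove exponential convergence with no residual term, under stricter requirements on combiner training (Theorem 2).
- We give counterexamples showing that none of the hypotheses added in Theorem 1 can simply be removed.

## II. Related Work

Our argument draws on two lines of research.

### A. Exponential Convergence Under the PL Inequality

Polyak [2] proved exponential convergence of gradient descent under the PL inequality, and Karimi *et al.* [3] related it to quadratic growth. Bassily *et al.* [4] treated Stochastic Gradient Descent (SGD) under interpolation by bounding each squared batch gradient by the batch loss. We use that device throughout, and Lemma 1 is their argument. These results do not involve local steps.

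### B. Local SGD and Personalized Federated Learning

The closest work is that of Maralappanavar *et al.* [5], cited in [1] for its assumptions, which proves exponential convergence of decentralized FedAvg for interpolating PL objectives. Zhang and Li [6] obtain an exponential rate under an angle condition on the clients' solution sets, so the use of a condition linking the clients is not new.

Viewing a round as one perturbed step is familiar from Karimireddy *et al.* [7]. Bounding drift by a small multiple of itself is familiar from analyses of incremental methods and random reshuffling, such as [8]. Controlling client dissimilarity by the loss gap is also known; see [9]. We combine these ideas in a pathwise form.

For alternating personalized updates, Pillutla *et al.* [10] prove convergence to stationarity using cross-Lipschitz gradients, bounded variance and bounded gradient diversity. Our PL setting needs none of these three assumptions.

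## III. Background and Problem

Client $k\in\{1,\dots,K\}$ has nonnegative batch losses $q_k(\omega,\theta^k;x)$ with mean $\mathcal L_k(\omega,\theta^k)$. The shared extractor $\omega$ and the combiner $\theta^k$ range over Euclidean spaces. Batches are drawn independently from finite datasets. These have equal size, as in [1, Section III], so aggregation weights are equal. For $\theta=(\theta^1,\dots,\theta^K)$, define

$$F(\omega,\theta)=\frac1K\sum_k\mathcal L_k(\omega,\theta^k),\qquad h(\omega)=\min_\theta F(\omega,\theta),\qquad e=F-h. \tag{1}$$

As in [1], the minimum is attained. We call a minimizer *optimal for $\omega$*; it may depend on $\omega$.

Unless stated otherwise, all clients participate. Round $r$ has three steps.

- Step 1. *Personalized training:* With $\omega_{r-1}$ frozen, client $k$ takes $E_l$ SGD steps of size $\alpha$ from $\theta^k_{r-1}$ and saves the result $\theta^k_r$.
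- Step 2. *Shared updating:* With $\theta^k_r$ frozen, it takes $E$ SGD steps of size $\eta$ from $\omega_{r-1}$.
- Step 3. *Aggregation:* The server averages the results to obtain $\omega_r$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. With $L=L_\omega$, the assumptions of [1] are as follows.

*Assumption 1:* All batch losses vanish at some common point $(\omega^*,\theta_*)$. Thus the optimal loss is zero.

*Assumption 2:* Each batch loss is $L$-smooth in $\omega$ and $L_\theta$-smooth in $\theta^k$.

*Assumption 3:* For all $k,\omega,\theta^k$, with $\theta_*$ optimal for $\omega$,

$$\|\nabla_\theta\mathcal L_k(\omega,\theta^k)\|^2\ge\mu\big(\mathcal L_k(\omega,\theta^k)-\mathcal L_k(\omega,\theta_*^k)\big),\qquad \|\nabla_\omega\mathcal L_k(\omega,\theta_*^k)\|^2\ge\mu\,\mathcal L_k(\omega,\theta_*^k).$$

*Assumption 4:* Batch gradients are unbiased.

Put $\rho=(1-\mu\alpha/2)^{E_l}$ and $\mathcal L_0=h(\omega_0)$. For $\alpha\le\mu/(2L_\theta^2)$ and

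$$\eta\le\min\left\{\frac2\mu,\ \sqrt{\frac{\mu}{16L^3E^3}},\ \frac{\mu}{2L^2},\ \frac{\mu}{8L^2(1+1/K)},\ \frac1{2L(1+1/K)}\right\}, \tag{2}$$

the claim of [1, Theorem 1] is

$$\mathbb E F(\omega_r,\hat\theta)\le\left(1-\frac{\eta\mu}{8}\right)^r\mathcal L_0+\delta_r,\qquad \delta_r=\rho\,\mathbb E\,e(\omega_r,\theta_s), \tag{3}$$

where $\theta_s$ denotes the saved combiners and $\hat\theta$ the trained ones. Two points need interpretation.

*Indices:* Lemma 1 of [1] corresponds to $(\theta_s,\hat\theta)=(\theta_r,\theta_{r+1})$, while the subscript in its Theorem 1 suggests $(\theta_{r-1},\theta_r)$. We consider both pairings. Taking $\theta_s=\hat\theta$ would make (3) false already for the loss $(\omega^2+\theta^2)/2$ with $\omega_0=0$.

*Separability:* In [1], the stochastic gradient for each block is written without the other block as an argument, and is required to be unbiased for all values of that block. Read literally, the losses are *separable*:

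$$q_k=q_k^{(1)}(\omega;x)+q_k^{(2)}(\theta^k;x).$$

Since the forecasting model itself is coupled, we also treat general losses.

## IV. The Proof Framework

### A. Framework Overview

We split $F=h+e$, as in [1]. Lemma 1 contracts $e$, and Lemma 2 contracts $h$. The only analytic tools are two standard facts about a $\Lambda$-smooth function $\phi$:

$$|\phi(z+v)-\phi(z)-\langle\nabla\phi(z),v\rangle|\le\tfrac\Lambda2\|v\|^2, \tag{4}$$

$$\|\nabla\phi(z)\|^2\le2\Lambda\phi(z)\quad\text{if }\phi\ge0\text{ everywhere}. \tag{5}$$

The second follows from the first with $v=-\nabla\phi(z)/\Lambda$.

### B. Corrected Assumptions

The hypothesis missing under either reading is the following.

*Assumption 5:* $\|\nabla_\omega F(\omega,\theta_*)\|^2\ge\mu h(\omega)$ whenever $\theta_*$ is optimal for $\omega$.

It replaces the second inequality of Assumption 3, which we never use. For coupled losses, we prove (3) under two more conditions.

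*Condition A:* For each $k$ and $\omega$, one combiner minimizes all the batch losses $q_k(\omega,\cdot\,;x)$.

*Condition B:* Step 2 of round $r$ uses the gradients of $q_k(\cdot,\theta^k_*;x)$, where $\theta_*$ is optimal for $\omega_{r-1}$ and is fixed before that step.

Separable losses satisfy both automatically. The combiner in Assumption 1 minimizes every $q_k^{(2)}(\cdot\,;x)$, and the gradients in Step 2 do not depend on the combiner.

We take $\mu\le2L$ and $\mu\le2L_\theta$ throughout. By (5), these inequalities are forced unless $h\equiv0$ or $e\equiv0$, respectively. In those cases the corresponding term of Theorem 1 vanishes on both sides, so nothing is lost there.

### C. Theoretical Analysis

*Lemma 1:* Under Assumptions 2–4, let $\alpha\le\mu/(2L_\theta^2)$, and let Step 1 take $\theta$ to $\theta^+$ at a fixed $\omega$. Then

$$\mathbb E\,e(\omega,\theta^+)\le\rho\,e(\omega,\theta)+\frac{2\alpha L_\theta^2}{\mu}h(\omega). \tag{6}$$

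Under Condition A, the last term can be omitted.

The proof is in Appendix A. For the shared extractor, put $\gamma=\eta E$. We need only

$$\gamma L\le\frac38,\qquad \eta^2L^2(E-1)^2\le\frac{\mu}{64L},\qquad \eta\le\frac{K\mu}{16L^2}. \tag{7}$$

These follow from (2). Its second entry gives $(\gamma L)^2\le\mu/(16LE)\le1/8<(3/8)^2$. The same entry gives the middle condition, because $4(E-1)^2\le E^3$. Its fourth entry gives the last condition, because $K+1\ge2$.

*Lemma 2:* Under Assumptions 2 and 4 and (7), fix any $\theta$ and put $f=F(\cdot,\theta)$. If Steps 2–3 with these combiners take $\omega$ to $\omega^+$, then

$$\mathbb E f(\omega^+)\le\left(1+\frac{\gamma\mu}4\right)f(\omega)-\frac\gamma2\|\nabla f(\omega)\|^2. \tag{8}$$

The proof is in Appendix B. The two lemmas give the corrected theorem.

*Theorem 1:* Suppose that Assumptions 1–5 hold and all clients participate. Suppose also that the losses are separable or, more generally, that Conditions A and B hold. Let $\alpha\le\mu/(2L_\theta^2)$, and let $\eta$ satisfy (2), or merely (7). Then, for every $r\ge1$ and $(\theta_s,\hat\theta)=(\theta_r,\theta_{r+1})$,

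$$\mathbb E F(\omega_r,\hat\theta)\le\left(1-\frac{\eta E\mu}{4}\right)^r\mathcal L_0+\delta_r. \tag{9}$$

For separable losses, (9) also holds with the pairing $(\theta_{r-1},\theta_r)$. In each case (3) follows.

*Proof:* Condition on everything before Step 2 of round $r$, and apply Lemma 2 with the combiners $\theta_*$ of Condition B. Then $h\le f$ everywhere, with equality at $\omega_{r-1}$. Assumption 5 and (8) give

$$\mathbb E h(\omega_r)\le(1-\gamma\mu/4)\,\mathbb E h(\omega_{r-1}).$$

Since $\gamma\mu\le3/4$, the factor lies between $0$ and $1-\eta\mu/8$. Iterate, and add the bound $\mathbb E\,e(\omega_r,\theta_{r+1})\le\rho\,\mathbb E\,e(\omega_r,\theta_r)$ from Lemma 1. For separable losses, $e$ does not depend on $\omega$, so Lemma 1 applied one round earlier gives the other pairing. ∎

## V. Further Analysis

### A. Coupled Losses

For coupled losses, Condition B idealizes the algorithm. We now remove both conditions. This requires a PL inequality that tolerates imperfect combiners.

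*Lemma 3:* Under Assumptions 2, 3 and 5, for all $\omega$ and $\theta$,

$$\|\nabla_\omega F(\omega,\theta)\|^2\ge\tfrac34\mu h(\omega)-C\,e(\omega,\theta),\qquad C=28L\left(1+\frac{2^{12}LL_\theta}{\mu^2}\right). \tag{10}$$

The proof is in Appendix C.

*Theorem 2:* Suppose that Assumptions 1–5 hold, all clients participate, and $\eta$ satisfies (2), or merely (7). Put $M=1+\gamma\mu/4+\gamma C/2$, and choose

$$\alpha\le\frac{\gamma\mu^2}{32ML_\theta^2},\qquad E_l\ge\frac{2\ln(2M)}{\mu\alpha}. \tag{11}$$

Then Steps 1–3 satisfy

$$\mathbb E F(\omega_r,\theta_r)\le\left(1-\frac{\eta E\mu}{16}\right)^rF(\omega_0,\theta_0). \tag{12}$$

*Proof:* Lemmas 2 and 3, applied conditionally at $(\omega_r,\theta_{r+1})$, give

$$\mathbb E F(\omega_{r+1},\theta_{r+1})\le(1-\gamma\mu/8)\,\mathbb E h(\omega_r)+M\,\mathbb E\,e(\omega_r,\theta_{r+1}).$$

By (11), we have $\alpha\le\mu/(2L_\theta^2)$, $M\rho\le1/2$ and $2M\alpha L_\theta^2/\mu\le\gamma\mu/16$. Lemma 1 therefore bounds the right side by

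$$(1-\gamma\mu/16)\,\mathbb E h(\omega_r)+\tfrac12\mathbb E\,e(\omega_r,\theta_r)\le(1-\gamma\mu/16)\,\mathbb E F(\omega_r,\theta_r).\qquad∎$$

### B. Client Sampling

Suppose that each round uses a fresh uniform sample of $c<K$ clients. Let $\theta_s=\theta_r$, and let $\hat\theta$ result from running Step 1 on every client at $\omega_r$. Under the other hypotheses of Theorem 1, (9) remains true if, in addition,

$$\gamma\le\frac{c\mu}{16L^2}. \tag{13}$$

To see this, take the averages in Appendix B over the sampled clients. The identity $\mathbb EG=g$ and the drift bound (15) are unchanged. With $G_k=E^{-1}\sum_jg_{kj}$, the estimate (14) becomes

$$\mathbb E\|G\|^2=\frac1{cK}\sum_k\mathbb E\|G_k\|^2+\frac{c-1}{cK(K-1)}\sum_{k\ne k'}\langle\mathbb EG_k,\mathbb EG_{k'}\rangle\le\frac{2Lf_0}{c}+\|g\|^2.$$

The last term of (16) becomes $2L^2\gamma^2f_0/c$. By (13), it is again at most $\gamma\mu f_0/8$, and the rest of the proof is the same.

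## VI. Ablation Studies

We remove the added hypotheses one at a time. Each example satisfies Assumptions 1–4 and the published learning-rate conditions, and violates (3) under both pairings.

*Ablation of Assumption 5:* Take two clients, indexed by $\pm$, with exact gradients and $\omega=(u,v)$. Let

$$q_\pm=\tfrac12p_\pm^2+\tfrac12\theta^2,\qquad p_\pm(u,v)=u\pm\frac{v}{(1+u^2)(1+v^2)}.$$

These losses are separable, and their only common zero is the origin. They are smooth because $\nabla p_\pm$ is bounded, $|p_\pm|\le|u|+1/2$, and $\|\nabla^2p_\pm\|=O(1/(1+u^2))$ uniformly in $v$. Since $\partial_up_\pm\ge1/2$, Assumption 3 holds with $\mu=1/2$.

Start from $\omega_0=(0,1)$ and $\theta_0=0$, so that $\delta_r=0$. On the line $v=1$, both $v$-derivatives vanish. Since $p_-(u,v)=-p_+(-u,v)$, the two clients always have opposite $u$-coordinates. Hence $\omega_r=\omega_0$ for every $r$, $E$ and $\eta$, and the loss stays at $1/8$. This disproves [1, Theorem 1] under both readings.

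In fact, a PL inequality for the average follows from the claimed conclusion. Suppose that a separable instance satisfies (3) with $E=r=1$ for every initialization and all small $\eta$. Start at the combiners of Assumption 1, which never move. Then $\delta_1=0$ and

$$\mathbb Eh(\omega_1)=h(\omega_0)-\eta\|\nabla h(\omega_0)\|^2+O(\eta^2).$$

Letting $\eta\to0$ gives Assumption 5 with constant $\mu/8$.

*Ablation of Condition A:* Take $K=E=E_l=1$ and $q=\frac12(\theta-x\omega)^2$, where $x$ is a uniform random sign. Then $F=\frac12(\omega^2+\theta^2)$, and Assumptions 1–5 hold with $L=L_\theta=1$ and $\mu=2$. Enforce Condition B by using $\theta_*=0$ in Step 2.

Choose $\alpha=1$, $\eta=1/8$ and $\omega_0=1$. Then $\rho=0$, $\omega_1=7/8$, $|\theta_1|=1$ and $|\theta_2|=7/8$. At $r=1$, the left side of (3) is at least $49/64$, while the right side is below $1/2$.

*Ablation of Condition B:* Take $K=E=E_l=1$, exact gradients, and

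$$q=\tfrac12\omega^2+\tfrac12\theta^2+\tfrac12\sin\omega\,(1-\cos\theta).$$

Here $\theta_*=0$ for every $\omega$, $h=\omega^2/2$, and $\theta^2/4\le e\le3\theta^2/4$. Also, $\partial_\theta q/\theta\in[1/2,3/2]$ for $\theta\neq0$. Assumptions 1–5 and Condition A hold with $L=2$, $L_\theta=3/2$ and $\mu=1/3$.

Choose $\alpha=1/20$, $\eta=1/200$, $\omega_0=0$ and $\theta_0=1$. Then $0<\theta_r\le(39/40)^r$, and $z_r=-\omega_r$ satisfies

$$z_r=(1-\eta)z_{r-1}+\tfrac\eta2\cos z_{r-1}\,(1-\cos\theta_r).$$

By induction, $1\ge z_r\ge(199/200)^{r-1}z_1>0$. Thus the left side of (3) is at least a positive constant times $(199/200)^{2r}$. Since $\mathcal L_0=0$, the right side is $O((39/40)^{2r})$, and (3) fails for large $r$.

*Ablation of full participation:* Take $K=2$, $c=1$, exact gradients, and $q_\pm=\frac12(u\pm sv)^2+\frac12\theta^2$ with small $s>0$. Assumptions 1–5 hold with $L=2$, $L_\theta=1$ and $\mu=2s^2$. The choice $E=50$, $\eta=s^2/24$ satisfies (2).

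From $\omega_0=(0,1)$ and $\theta_0=0$, we get $\delta_1=0$ and

$$\omega_1=(\mp\tau s,\,1-\tau s^2),\qquad \tau=\frac{1-(1-\eta(1+s^2))^{50}}{1+s^2}\sim\frac{50}{24}s^2.$$

Hence $h(\omega_1)/h(\omega_0)\ge1+\tau(\tau-2s^2)>1$ for small $s$. Sampling therefore requires an extra restriction, such as (13).

## VII. Discussion

The complete proof of Theorem 1 consists of Section IV and Appendices A and B. For the shared extractor, it uses one variance estimate, one pathwise drift estimate and one descent inequality. It needs no averaged sequence of local iterates, no induction over local steps, and no bound on the losses along local trajectories. The PL inequality for $\omega$ enters only at the broadcast point. For this reason, optimal combiners may depend on $\omega$ without any smoothness assumption on $h$.

By comparison, [1, Section VI-E] describes its proof as balancing a compounded factor $(1-\eta\mu/4)^E$ against a term of order $\eta^3L^3(E-1)^3$. We did not have access to the online appendix of [1] or the full proofs of [5], so we do not offer a line-by-line comparison with them.

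The constants in Theorem 2 are conservative. We also make no claim that the LSTM models used in [1] satisfy these assumptions.

## VIII. Conclusion

The P2FMS convergence theorem is false as printed. With full participation and a PL inequality for the average loss, a comparison with one mini-batch step proves a stronger bound for separable losses, and for coupled losses under Conditions A and B. Without those conditions, the same one-round lemma gives exponential convergence when combiner training satisfies (11).

## Appendix A: Proof of Lemma 1

Fix $\omega$, and consider one SGD step $\theta\to\theta'$ on all clients. Write $e=e(\omega,\theta)$ and $h=h(\omega)$. By (5), the squared batch gradient, averaged over batches and clients, is at most $2L_\theta(e+h)$. Thus (4) and Assumptions 3–4 give

$$\mathbb E\,e(\omega,\theta')\le(1-\alpha\mu)e+\alpha^2L_\theta^2(e+h)\le(1-\alpha\mu/2)e+\alpha^2L_\theta^2h.$$

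Since $0<\alpha\mu/2\le1$, iterating and summing the geometric series gives (6).

Under Condition A, apply (5) instead to each batch loss minus its minimum over the combiner. These minima average to $h$, so $e+h$ is replaced by $e$. ∎

## Appendix B: Proof of Lemma 2

Write $f_0=f(\omega)$ and $g=\nabla f(\omega)$. For $0\le j<E$, let $w_{kj}$ be the $j$th local iterate of client $k$, so that $w_{k0}=\omega$. Let $q_{kj}$ be the batch loss used there. Set

$$g_{kj}=\nabla q_{kj}(\omega),\qquad d_{kj}=\nabla q_{kj}(w_{kj})-g_{kj}.$$

If $G$ and $D$ are their averages over all $KE$ pairs, then $\omega^+=\omega-\gamma(G+D)$.

*Variance:* The $g_{kj}$ are independent and $\mathbb EG=g$. By (5), the average of $\mathbb E\|g_{kj}\|^2$ is at most $2Lf_0$. Hence

$$\mathbb E\|G\|^2\le\|g\|^2+\frac{2Lf_0}{KE}. \tag{14}$$

*Drift:* We have $d_{k0}=0$. For the other $E-1$ indices,

$$\|d_{kj}\|\le L\|w_{kj}-\omega\|\le\eta L\sum_{i=0}^{E-1}\big(\|g_{ki}\|+\|d_{ki}\|\big).$$

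Let $\bar g$ and $\bar d$ be the averages of $\|g_{kj}\|$ and $\|d_{kj}\|$, and put $a=\eta L(E-1)$. Averaging gives $\bar d\le a(\bar g+\bar d)$. By (7), $a^2\le\mu/(64L)\le1/32$, so $a<1/5$ and $\|D\|\le\bar d\le\frac54a\bar g$. Jensen's inequality gives $\mathbb E\bar g^2\le2Lf_0$, and therefore

$$\mathbb E\|D\|^2\le\frac{25}{16}\cdot\frac{\mu}{64L}\cdot2Lf_0\le\frac{\mu f_0}{20}. \tag{15}$$

*Descent:* Apply (4), using $-\langle g,D\rangle\le\frac18\|g\|^2+2\|D\|^2$ and $\|G+D\|^2\le2\|G\|^2+2\|D\|^2$. With (14), this gives

$$\mathbb Ef(\omega^+)\le f_0-\gamma\left(\tfrac78-\gamma L\right)\|g\|^2+\gamma(2+\gamma L)\,\mathbb E\|D\|^2+\frac{2L^2\gamma^2}{KE}f_0. \tag{16}$$

By (7), $\frac78-\gamma L\ge\frac12$. By (7) and (15), each of the last two terms is at most $\gamma\mu f_0/8$. This proves (8). ∎

## Appendix C: Proof of Lemma 3

Fix $(\omega,\theta)$, and write $e=e(\omega,\theta)$ and $h=h(\omega)$.

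*A nearby optimal combiner:* We recall the standard finite-length argument for quadratic growth (cf. [3]). Run gradient descent with step $1/L_\theta$ on $\mathcal L_k(\omega,\cdot)$ from $\theta^k$. Let $b_j$ be the optimality gaps and $\ell_j$ the step lengths. By (4) and Assumption 3,

$$b_j-b_{j+1}\ge\tfrac12\ell_j\sqrt{\mu b_j},\qquad\text{so}\qquad \ell_j\le\frac4{\sqrt\mu}\big(\sqrt{b_j}-\sqrt{b_{j+1}}\big).$$

The second inequality also holds when $b_j=0$, since then $\ell_j=0$. The iterates therefore converge to a stationary point $\theta^k_*$, which is optimal by Assumption 3. The distances $t_k=\|\theta^k-\theta^k_*\|$ satisfy $K^{-1}\sum_kt_k^2\le16e/\mu$.

*Comparing gradients:* Put $s=\mu/(256L)\le1/128$. For every $w$, (4) and (5) in the combiner variable give

$$\mathcal L_k(w,\theta^k)\ge\mathcal L_k(w,\theta^k_*)-t_k\sqrt{2L_\theta\mathcal L_k(w,\theta^k_*)}-\frac{L_\theta t_k^2}2\ge(1-s)\mathcal L_k(w,\theta^k_*)-\frac{L_\theta t_k^2}{s}.$$

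Consequently, the $2L$-smooth function

$$\psi(w)=F(w,\theta)-(1-s)F(w,\theta_*)+\frac{16L_\theta}{s\mu}e$$

is nonnegative everywhere. Let $g=\nabla_\omega F(\omega,\theta)$ and $y=(1-s)\nabla_\omega F(\omega,\theta_*)$. Applying (5) to $\psi$ at $\omega$ yields

$$\|g-y\|^2\le4L\left[sh+\left(1+\frac{16L_\theta}{s\mu}\right)e\right]=\frac{\mu h}{64}+\frac{Ce}{7}.$$

Assumption 5 gives $\|y\|^2\ge\frac{63}{64}\mu h$. By Young's inequality,

$$\|g\|^2\ge\tfrac78\|y\|^2-7\|g-y\|^2\ge\tfrac{385}{512}\mu h-Ce\ge\tfrac34\mu h-Ce.\qquad∎$$
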